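\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\sH}{\mathsf{H}}
\newcommand{\Ex}{\mathbb{E}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\CWT}{C_\mathrm{WT}}
\allowdisplaybreaks

\begin{document}
\title{Secure Sequential Block Coding of a Markov State:\\ Directed Information as the Cost of Secrecy\\ over Less Noisy Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
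\maketitle

\begin{abstract}
Ghourchian, Oechtering and Skoglund \cite{GOS23} study sequential coding of a memoryless source over a wiretap channel, with a leakage constraint after every sub-block. We consider a Markov source that is decoded in real time. Its present state must stay secret while all parties see a growing public record of the source. Sub-blocks are long and leakage is normalized by their length.

We determine the least distortion at zero leakage, as a limit over causal test channels. The result holds for stationary sources with finite one-step mutual information, for channels in which one receiver is less noisy than the other, and for any positive supply of key or channel secrecy. The secrecy rate consumed is the directed information from the decoder's description to the public record, which can be far below the description rate. For detectable linear Gaussian systems, stable or not, the answer is a finite-dimensional convex program. For scalar systems with pole of modulus at most one, a positive key rate and zero secrecy capacity, we find the whole trade-off between rate, distortion, key rate and leakage in closed form. Finally, with no record and a public link of unlimited rate, finitely many keys can perfectly hide the present state of one finite, irreducible, aperiodic, stationary chain for all time if and only if its stationary law is rational.
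\end{abstract}

\section{Introduction}
A sensor describes a source through a wiretap channel, one sub-block at a time, and an eavesdropper listens as the transmission proceeds. In \cite{GOS23} and its predecessor \cite{HFTM21}, the source is independent and identically distributed (IID), and the leakage about all symbols produced so far is constrained after each sub-block. The motivating applications, such as reporting the positions of vehicles, have three further features. The source has memory, the sensitive quantity is often its \emph{present} state, and coarse observations of it become public anyway. These observations matter, because the eavesdropper can test old transmissions against them and so learn about the key. We ask how fast secrecy must be supplied to keep the present hidden.

Without secrecy, real-time coding of correlated sub-blocks is governed by sequential rate-distortion theory \cite{Viswanathan00,TSM04}, whose basic quantity is directed information \cite{Massey90}. For Gauss--Markov sources it reduces to a log-determinant program \cite{Tanaka17}, also with side information \cite{Sabag23}. The rate constraint in our Gaussian theorem is that known one.

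Shannon \cite{Shannon49} showed that hiding a whole message takes as much key as the message has entropy. His ideal ciphers show that the key itself need not be revealed by use. Lossy and zero-delay versions for memoryless sources are in \cite{Yamamoto97,Kaspi15}. Kozlov et al.\ \cite{Kozlov26} protect parts of a memoryless source, with bounds that meet for less noisy channels, and Shah and Sharma \cite{Shah15} reuse old messages as keys. The closest work is that of Schieler and Cuff \cite{Schieler14}. There, noisy versions of past symbols of a memoryless source are disclosed, and the key rate is a mutual information between the disclosed signal and the secret layer of the description. We take from them the use of key-indexed codebooks and of a public layer.

Secrecy of the current state is studied mainly in control. Tsiamis et al.\ \cite{Tsiamis18} use real-valued packets and acknowledgments, Wiese et al.\ \cite{Wiese16} give sufficient conditions in a zero-error model, and Li and Pappas \cite{Li26} optimize transmission policies for a binary chain. None of these works finds the least secrecy rate for a given fidelity.

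We find it under the following assumptions. The source is stationary and Markov with finite one-step mutual information. The record is seen by all parties. One receiver is less noisy than the other, and secrecy is supplied at a positive rate. As in \cite{GOS23}, the sub-block length may depend on the number of sub-blocks, and leakage is normalized by that length. To convey a description $T$ while a record $E$ is published and the present state stays hidden, secrecy must then be supplied at the rate of
\[
\sum_s I(T^{s-1};E_s\mid E^{s-1}),
\]
and this suffices, at no cost in communication rate. In words, secrecy is used up only as fast as the decoder's private knowledge predicts what becomes public. The result also allows a part of the past to be protected permanently. We evaluate it for linear Gaussian systems, solve two problems with positive leakage, and treat exact secrecy of a single chain.

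Section \ref{sec:problem} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:lemmas} contains the lemmas, Section \ref{sec:proofs} the proofs, and Section \ref{sec:conclusion} the conclusion.

\emph{Notations}: We write $X_s^t=(X_s,\ldots,X_t)$ and $X^t=X_1^t$. Bold letters are sub-blocks, and $P^n$ is the $n$-fold product of $P$. Logarithms are binary, $h$ is differential entropy, and $\preceq$ is the semidefinite order. Channel alphabets are finite. All other alphabets are standard Borel.

\section{Problem Statement and New Definitions}\label{sec:problem}
Let $X_1,X_2,\ldots$ be a Markov process. Three fixed functions of $X_t$ are given:
\begin{itemize}
\item the \emph{observation} $O_t$, seen by the encoder;
\item the \emph{public record} $E_t$, a function of $O_t$ that is seen by everyone;
\item the \emph{permanently protected part} $F_t$.
\end{itemize}
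Noisy sensors are covered by including their readings in the state. The secret at time $t$ is $Y_t:=(X_t,F^t)$. A constant $F$ protects only the present. The choice $F=X$ with constant $E$ gives the leakage measure of \cite{GOS23}.

Sub-block $t$ is the vector $\bX_t$ of the time-$t$ states of $n$ independent copies of the process. The distortion $d\ge0$ is either bounded or the squared error on a square-integrable vector function of the state. It is averaged over the $n$ components. The memoryless wiretap channel $p(v,z|u)$ is used $\lfloor nr\rfloor$ times per sub-block. Its capacity is $C$, and its secrecy capacity is $\CWT=\max_{p(w,u)}[I(W;V)-I(W;Z)]$.

\begin{definition}[Sequential $(k,n)$-code]
The encoder and decoder share uniform key bits that are independent of the source. The bits $K_t$ arrive at step $t$, and $K^t$ has $\lfloor n(\kappa_0+\kappa t)\rfloor$ bits, where $\kappa_0,\kappa\ge0$. For $t=1,\ldots,k$, encoder $\varphi_t$ maps $\mathbf O^t$, $K^t$ and private randomness to the channel word $\bU_t$. Decoder $\psi_t$ maps $(\bV^t,K^t,\bE^t)$ to $\hat{\bX}_t$.
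\end{definition}

Unlike the decoder of \cite{GOS23}, this one may not wait for later sub-blocks.

\begin{definition}[Achievable pair]
The pair $(\bar d,L)$, with $L\ge0$, is achievable if for every $\epsilon>0$ there is a $t_0$ such that, for every $k$, some $(k,n)$-code satisfies
\begin{align*}
\Ex\, d(\bX_t,\hat{\bX}_t)&\le\bar d+\epsilon, &&t_0\le t\le k,\\
\tfrac1n I(\bY_t;\bZ^t\mid\bE^t)&\le L+\epsilon, &&1\le t\le k.
\end{align*}
\end{definition}

\begin{definition}[Test channel and secrecy demand]
A test channel $T$ of length $m$ acts on one copy of the source. It draws $T_t$ from a kernel $P(\cdot\mid O^t,T^{t-1})$ and reconstructs $X_t$ from $(T^t,E^t)$, with expected distortion $d_t(T)$. Its rate and its cumulative secrecy demand are
\begin{align}
R_t(T)&:=I(X^t;T_t\mid T^{t-1},E^t),\nonumber\\
Q_t(T)&:=\sum_{s=2}^t I(T^{s-1};E_s\mid E^{s-1})+I(T^t;Y_t\mid E^t).\label{eq:Q}
\end{align}
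We define
\begin{equation}\label{eq:D}
D(R,\sigma):=\liminf_{m\to\infty}\;\inf\Big\{\frac1m\sum_{t=1}^m d_t(T)\;:\;\sum_{t=1}^mR_t(T)\le mR,\;\;Q_m(T)\le m\sigma\Big\}.
\end{equation}
\end{definition}

\begin{definition}[Ordered channel]
The decoder is less noisy if $I(W;V)\ge I(W;Z)$ whenever $W\to U\to(V,Z)$. The eavesdropper is less noisy if the reverse inequality always holds, that is, if $\CWT=0$. In either case the channel is called ordered.
\end{definition}

Degraded channels and the noiseless public channel are ordered. For an input law $p$, put
\[
a(p):=rI(U;V),\qquad \sigma(p):=\kappa+r\,[I(U;V)-I(U;Z)]^+,
\]
and let $\cP:=\{p: a(p)>0,\ \sigma(p)>0\}$.

\section{Main Results}\label{sec:main}
We call the source \emph{admissible} if it is stationary and $I_1:=I(X_1;X_2)<\infty$. We begin with the outer bound.

\begin{theorem}\label{thm:outer}
Let the source be admissible, the channel ordered, and $\cP\ne\emptyset$. If $(\bar d,0)$ is achievable, then $\bar d\ge\inf_{p\in\cP}D(a(p),\sigma(p))$.
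\end{theorem}
\begin{proof} See Section \ref{prf:outer}.\end{proof}

The inner bound needs no ordering.

\begin{theorem}\label{thm:inner}
Let the source be admissible. For every wiretap channel and every $p\in\cP$, the pair $\big(D(a(p),\sigma(p)),0\big)$ is achievable.
\end{theorem}
\begin{proof} See Section \ref{prf:inner}.\end{proof}

The set of achievable pairs is closed, so the two bounds give the main result.

\begin{corollary}\label{cor:main}
For an admissible source and an ordered channel with $\cP\neq\emptyset$, the least distortion at zero leakage is
\[
\inf_{p\in\cP}D\Big(rI(U;V),\;\kappa+r\,[I(U;V)-I(U;Z)]^+\Big).
\]
\end{corollary}

If $F=X$, then $Q_m=\sum_tR_t$ by Lemma \ref{lem:single}, so every described bit costs one secret bit. If $F$ is constant, the last term of \eqref{eq:Q} is at most $I_1+R_t$ and does not accumulate. The directed information to the record remains.

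Like the sequential rate-distortion function, \eqref{eq:D} is a limit over the horizon. For linear Gaussian systems the limit can be removed. Let
\begin{equation}\label{eq:plant}
\xi_t=\sA\xi_{t-1}+W_t,\qquad E_t=\sH\xi_t+N_t,
\end{equation}
with independent noises $W_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $N_t\sim\mathcal N(0,\mathsf I)$. Take $X_t=O_t=(\xi_t,E_t)$, constant $F$, and squared error on $\xi_t$. Write $P^+:=\sA P\sA^\top+\Sigma$ and
\begin{gather*}
\Phi(P):=\big((P^+)^{-1}+\sH^\top\sH\big)^{-1},\\
\rho(P):=\tfrac12\log\frac{\det\Phi(P)}{\det P},\qquad
w(P):=\tfrac12\log\det(\mathsf I+\sH P^+\sH^\top).
\end{gather*}
We assume that $(\sA,\sH)$ is detectable, so the iterates of $\Phi$ converge to its unique fixed point $\Pi$ \cite{AM79}. We also assume $\xi_1\sim\mathcal N(0,\Pi^+)$, so that $\mathrm{Cov}(\xi_t\mid E^t)=\Pi$ for all $t$. The matrix $\sA$ may be unstable.

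\begin{theorem}\label{thm:gauss}
Consider the system \eqref{eq:plant} under these assumptions.
\begin{enumerate}
\item[(a)] Let the channel be ordered and $\cP\ne\emptyset$. Then $(\bar d,0)$ is achievable if and only if some input law $p$ and some matrix $P$ satisfy the convex constraints
\[
0\prec P\preceq\Phi(P),\quad \operatorname{tr}P\le\bar d,\quad \rho(P)\le a(p),\quad w(\Pi)-w(P)\le\sigma(p).
\]
\item[(b)] Let the system be scalar with $|\sA|\le1$, and let $\CWT=0$, $\kappa>0$ and $0<\bar d<\Pi$. Then $(\bar d,L)$ is achievable if and only if
\[
rC\ge\frac12\log\frac{\sA^2+\Sigma/\bar d}{1+\sH^2(\sA^2\bar d+\Sigma)}
\quad\text{and}\quad
\kappa\ge\frac12\log\frac{1+\sH^2(\sA^2\Pi\,2^{-2L}+\Sigma)}{1+\sH^2(\sA^2\bar d+\Sigma)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Section \ref{prf:gauss}.\end{proof}

For example, let $\sA=0.9$, $\Sigma=1$, $\sH^2=0.1$ and $\bar d=0.1$. The description takes $1.64$ bits per step, and so would a one-time pad. Zero leakage about the present takes $0.10$ key bits per step.

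With no record and no permanently protected part, nothing uses up the key, and the question becomes how large a single key must be. Define $D^\circ(R,J)$ by \eqref{eq:D}, with the constraint on $Q_m$ replaced by $\sum_{t\le m}I(X_t;T^t)\le mJ$.

\begin{theorem}\label{thm:fixed}
Let the source be admissible with $I(X_1;X_g)\to0$ as $g\to\infty$, and let $E$ and $F$ be constant. Let $C>0$, $\CWT=\kappa=0$ and $\kappa_0+L>0$. Then $(\bar d,L)$ is achievable if and only if $\bar d\ge D^\circ(rC,\kappa_0+L)$.
\end{theorem}
\begin{proof} See Section \ref{prf:fixed}.\end{proof}

Since $I(X_t;T^t)\le I_1+R_t$, a key with $\kappa_0=I_1+rC$ gives zero leakage at every horizon with no loss in distortion.

In Theorem \ref{thm:fixed}, $n$ may grow with $k$. The last result has $n=1$, an infinite horizon and no approximation, but it places no limit on the rate. A \emph{perfect cipher} has a key $K$ independent of the source. At time $t$ it publishes a random function $Z_t$ of $(K,X^t,Z^{t-1})$. For every $t$, the state $X_t$ must be a function of $(K,Z^t)$ and independent of $Z^t$.

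\begin{theorem}\label{thm:rational}
Let $X$ be a finite, irreducible, aperiodic, stationary Markov chain with marginal law $\pi$. A perfect cipher with $H(K)<\infty$ exists. One with finitely many key values exists if and only if every $\pi(x)$ is rational.
\end{theorem}
\begin{proof} See Section \ref{prf:rational}.\end{proof}

The transition probabilities need not be rational. A rationality condition for a single encryption appears in the study of key consumption by Ho et al.\ \cite{Ho11}.

\section{Useful Definitions and Lemmas}\label{sec:lemmas}
For a code, let $B_t:=(K_t,\bV_t)$. Both $B$ and $\bZ$ are test channels for the $n$-fold source, which defines $R_t(B)$, $Q_t(B)$ and $Q_t(\bZ)$.

For a stationary source, let $d_0<\infty$ be the distortion of some constant reconstruction. To \emph{thin} a test channel by $\delta$ is to replace it, with probability $\delta$, by one with constant outputs. The coin is included in $T_1$. Thinning multiplies every $R_t$ and $Q_t$ by $1-\delta$ and adds at most $\delta d_0$ to each distortion.

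\begin{lemma}\label{lem:single}
Every test channel satisfies
\begin{equation}\label{eq:identity}
\sum_{t=1}^mR_t(T)=\sum_{s=2}^mI(T^{s-1};E_s\mid E^{s-1})+I(T^m;X^m\mid E^m)\ \ge\ Q_m(T).
\end{equation}
Every $(k,n)$-code yields a test channel $T$ with the same distortions such that $nQ_t(T)\le Q_t(B)$ for all $t$, and $n\sum_{t\le k}R_t(T)\le\sum_{t\le k}R_t(B)$.
\end{lemma}

\begin{proof}
Put $\alpha_t=I(T^t;X^m\mid E^t)$. The chain rule and causality give
\begin{align*}
\alpha_{t-1}&=I(T^{t-1};X^m\mid E^t)+I(T^{t-1};E_t\mid E^{t-1}),\\
\alpha_t&=I(T^{t-1};X^m\mid E^t)+R_t(T).
\end{align*}
Induction gives the equality in \eqref{eq:identity}. The inequality holds because $Y_m$ is a function of $X^m$.

The reconstruction of component $i$ is a test channel for that component, since the other components act as independent randomness. Choose $i$ uniformly and include it in $T_1$. If the pairs $(A_i,A_i')$ are independent and $M_i$ is a function of $(M,\mathbf A')$, then
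\[
I(\mathbf A;M\mid\mathbf A')=\sum_iI\big(A_i;M,A^{i-1},(A'_j)_{j\ne i}\mid A'_i\big)\ge\sum_iI(A_i;M_i\mid A_i').
\]
Apply this to each term of \eqref{eq:Q} and of the middle expression in \eqref{eq:identity}.
\end{proof}

\begin{lemma}\label{lem:channel}
Consider a $(k,n)$-code on an ordered channel, and let $p$ be its average input law. Then
\[
\sum_{t\le k}R_t(B)\le nk\,a(p),\qquad Q_k(B)\le Q_k(\bZ)+n\big(\kappa_0+k\,\sigma(p)\big).
\]
On an ordered channel, $a$ and $\sigma$ are concave.
\end{lemma}

\begin{proof}
Concavity of $a$ is standard. If the eavesdropper is less noisy, then $\sigma\equiv\kappa$. If the decoder is less noisy, then $I(U;V|W)-I(U;Z|W)\le I(U;V)-I(U;Z)$ for all $W\to U\to(V,Z)$, which is concavity of $\sigma$.

Let $i$ index single channel uses. Since $K_t$ is independent of $(\bX^t,B^{t-1})$, the rate $R_t(B)$ is at most the sum of $I(U_i;V_i)$ over sub-block $t$. This gives the first bound.

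For a finite-valued process $A$, the chain rule turns \eqref{eq:Q} into
\begin{equation}\label{eq:Qentropy}
Q_k(A)=\sum_{s=1}^kH(A_s\mid A^{s-1},\bE^s)-H(A^k\mid\bY_k,\bE^k).
\end{equation}
Also, if $(M,M')\to U^j\to(V^j,Z^j)$ and $G_i=(M',V^{i-1},Z_{i+1}^j)$, the identity of \cite{CK78} gives
\[
I(M;V^j|M')-I(M;Z^j|M')=\sum_{i\le j}\big[I(M;V_i|G_i)-I(M;Z_i|G_i)\big].
\]
So the less noisy order extends to blocks and survives such conditioning.

Suppose the eavesdropper is less noisy. Then no term of $Q_k(B)$ in \eqref{eq:Q} decreases when $\bV$ is replaced by $\bZ$. By \eqref{eq:Qentropy}, the demand of the process $(K_t,\bZ_t)$ is at most $H(K^k)+Q_k(\bZ)$.

Suppose the decoder is less noisy. For a channel use $i$ in sub-block $s$,
\[
I(V^{i-1},\bE^s;V_i)\ge I(V^{i-1},\bE^s;Z_i)\ge I(Z^{i-1},\bE^s;Z_i).
\]
Hence the sum in \eqref{eq:Qentropy} for $B$ exceeds the sum for $\bZ$ by at most $H(K^k)+\sum_i[H(V_i)-H(Z_i)]$. Moreover $I(\bU^k;\bV^k|\bY_k,\bE^k)\ge I(\bU^k;\bZ^k|\bY_k,\bE^k)$, so
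\[
H(B^k\mid\bY_k,\bE^k)\ge H(\bZ^k\mid\bY_k,\bE^k)+\sum_i\big[H(V_i|U_i)-H(Z_i|U_i)\big].
\]
Together these give $Q_k(B)-Q_k(\bZ)\le H(K^k)+\sum_i[I(U_i;V_i)-I(U_i;Z_i)]$. Concavity finishes the proof.
\end{proof}

The next lemma is a tree version of the resolvability bound in \cite{HK13}. We write $\imath$ for information density.

\begin{lemma}\label{lem:tree}
Take a tree of depth $t$ with $\mathsf N_u$ nodes at depth $u$, in which nodes of equal depth have equally many children. Give the non-root nodes independent labels whose law depends only on the depth, and let $\Omega$ be the collection of all labels. Let $\Lambda^t$ be the labels on the path to a uniform leaf. Generate $\Xi$ from $\Lambda^t$ by a fixed kernel, with $I(\Lambda^t;\Xi)<\infty$. Then
\[
I(\Omega;\Xi)\le\log(t+1)+\sum_{u=1}^t\Ex\big[\imath(\Lambda^u;\Xi)-\log\mathsf N_u\big]^+.
\]
\end{lemma}

\begin{proof}
We have $I(\Omega;\Xi)=\Ex\log\big(\mathsf N_t^{-1}\sum_\ell2^{\imath(\Lambda^t(\ell);\Xi)}\big)$, where $\ell$ runs over the leaves. Condition on the chosen leaf, its labels and $\Xi$. If the path to $\ell$ shares exactly $u$ labels with the chosen path, its remaining labels are independent of the conditioning. Its term therefore has mean $2^{\imath(\Lambda^u;\Xi)}$, which is $1$ for $u=0$. For $u\ge1$, such leaves form a fraction at most $1/\mathsf N_u$. Jensen's inequality gives
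\[
I(\Omega;\Xi)\le\Ex\log\Big(1+\sum_{u=1}^t2^{\imath(\Lambda^u;\Xi)}/\mathsf N_u\Big).
\]
Bound the $t+1$ terms by the largest.
\end{proof}

We also use conditional soft covering \cite[Sec.~VII]{Cuff13}. Let $I(A;M|A')<R$ and let $\mathbf A'$ be IID. Draw $2^{nR}$ words independently from $P^n_{M|A'}$. Then the average of $P^n_{A|M,A'}$ over these words approaches $P^n_{A|A'}$ in expected total variation.

The following lemma is the coding theorem. The record reacts to earlier descriptions, so the codebook stores strategies that turn the record into codewords. Each strategy depends on the entire key history. The part $S$ of the description is sent in the clear.

\begin{lemma}\label{lem:code}
Let the source be Markov, not necessarily stationary. Let $T$ be a test channel of length $k$ with finite distortions. Suppose $T_t=(S_t,T_t')$, where $S_t$ is independent of $(T^{t-1},E^t)$. For $u\le t$, put
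\[
Q_{u,t}:=\sum_{s=2}^uI(T^{s-1};E_s\mid E^{s-1},S^{s-1})+I(T^u;E_{u+1}^t,Y_t\mid E^u,S^t).
\]
Assume one of the following.
\begin{enumerate}
\item[(A)] $S$ is constant and, for some $p$, $R_t(T)<a(p)$ and $Q_t(T)<\kappa_0+\sigma(p)t$ for all $t\le k$.
\item[(B)] $R_t(T)<rC$ and $Q_{u,t}<\kappa_0+\kappa u$ for all $1\le u\le t\le k$.
\end{enumerate}
Then for every $\epsilon>0$ there are $(k,n)$-codes, with $n$ arbitrarily large, that at every step have distortion at most $d_t(T)+\epsilon$ and normalized leakage at most $I(Y_t;S^t\mid E^t)+\epsilon$.
\end{lemma}

\begin{proof}
If $S$ is constant, then $Q_{u,t}\le Q_u(T)$, because the Markov property gives
\[
I(T^u;E_{u+1}^t,Y_t\mid E^u)\le I(T^u;Y_u,X_{u+1}^t\mid E^u)=I(T^u;Y_u\mid E^u).
\]
So (A) with $I(U;V)\le I(U;Z)$ is a case of (B). In (A) we therefore assume $I(U;V)>I(U;Z)$. Let $P$ denote the joint law of the source and $T$.

\emph{Codebook}: In case (B), step $t$ has indices $M_t^\circ$ and $M_t$, with rates slightly above $I(X^t;S_t|T^{t-1},E^t)$ and $I(X^t;T'_t|T^{t-1},S_t,E^t)$. These informations sum to $R_t<rC$, so an ordinary channel code carries both indices. In case (A) there is no $M_t^\circ$. The index $M_t$ has a rate $\bar R$ with $\max_tR_t<\bar R<a(p)$, so close to $a(p)$ that
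\begin{equation}\label{eq:slack}
Q_{u,t}+urI(U;Z)<\kappa_0+\kappa u+u\bar R,\qquad u\le t\le k.
\end{equation}

Choose measurable maps $f_t$ such that, for $\omega$ uniform on $[0,1]$, $f_t(\omega,T^{t-1},S_t,E^t)$ has the conditional law of $T'_t$ given $(T^{t-1},S_t,E^t)$. To each value of $M^\circ_t$ attach a word drawn from $P_{S_t}^n$. The values of $(K^t,M^t)$ are the depth-$t$ nodes of a tree. To each node attach a seed that is uniform on $[0,1]^n$ and, in case (A), a channel word drawn IID from $p$. All these choices are independent and public. Call their collection $\Omega$.

\emph{Encoding and decoding}: We use likelihood encoding \cite{Cuff13,Schieler14}. The encoder first picks $\bS_t$ among the attached words, with probability proportional to $dP^n_{S_t|O^t,T^{t-1}}/dP^n_{S_t}$. It then applies $f_t$ componentwise to the seeds of the nodes $(K^t,M^{t-1},m)$. Among the results it picks $\bT'_t$, with probability proportional to $dP^n_{T'_t|O^t,T^{t-1},S_t}/dP^n_{T'_t|E^t,T^{t-1},S_t}$. If all weights vanish, the choice is uniform.

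In case (A) it sends the channel word of the chosen node. The candidate channel words are independent of $M_t$, and $\bar R<a(p)$. So in both cases the decoder recovers all indices, and hence $\bT^t$, with probability tending to one.

\emph{The ideal law}: Define a law at stage $t$ as follows. The indices are uniform and independent of each other, of the key and of $\Omega$. For $s=1,\ldots,t$, draw $\bE_s$ from $P^n(\cdot|\bT^{s-1},\bE^{s-1})$ and read $\bT_s$ from the codebook. Finally draw $\bX^t$ from $P^n(\cdot|\bT^t,\bE^t)$. Averaged over $\Omega$, the pair $(\bX^t,\bT^t)$ has law $P^n$. This uses the independence of $S_s$ from $(T^{s-1},E^s)$.

We claim that the actual and ideal laws, including $\Omega$, the key and the indices, are $o(1)$ apart in total variation. Start from the ideal law at stage $t-1$ and let the source produce $\bX_t$. Since $X_t\to X^{t-1}\to T^{t-1}$ under $P$, the record $\bE_t$ has its ideal conditional law, and $\bX^t$ has conditional law $P^n(\cdot|\bT^{t-1},\bE^t)$.

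Each selection rule is the posterior of a uniform index when $\bX^t$ is generated from the indexed candidate. So the two laws differ only in the law of $\bX^t$ given the candidates. By conditional soft covering, this difference is $o(1)$. The claim follows by induction over the at most $2k$ selections.

\emph{Leakage under the ideal law}: In one component, let $\omega^t$ be the seeds on the chosen path. Then $T^u$ is a function of $(\omega^u,E^u,S^u)$, and later variables depend on $\omega^u$ only through $T^u$. Also $S_s^t$ is independent of $(T^{s-1},E^s)$. The chain rule therefore gives
\begin{equation}\label{eq:seeds}
I(\omega^u;E^t,Y_t\mid S^t)=Q_{u,t}.
\end{equation}

In case (A), apply Lemma \ref{lem:tree} with $\Xi=(\bE^t,\bY_t,\bZ^t)$. By \eqref{eq:seeds} and the law of large numbers, $\imath(\Lambda^u;\Xi)/n$ converges in $L^1$ to the left side of \eqref{eq:slack}. Also $(\log\mathsf N_u)/n$ converges to the right side. Thus $I(\Omega;\Xi)=o(n)$. When $\Omega$ is not given, $\bZ^t$ is independent of $(\bE^t,\bY_t)$. Hence $I(\bY_t;\bZ^t|\bE^t,\Omega)\le I(\Omega;\Xi)=o(n)$.

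In case (B), let $\mathcal J$ consist of all indices up to step $t$ and the $S$-codebooks. Given $\mathcal J$, the tree branches over the key only. Lemma \ref{lem:tree} with $\Xi=(\bE^t,\bY_t)$, together with \eqref{eq:seeds}, gives $I(\Omega;\Xi|\mathcal J)=o(n)$. Since $\mathcal J\to\bS^t\to\Xi$,
\[
I(\bY_t;\mathcal J,\Omega\mid\bE^t)\le nI(Y_t;S^t\mid E^t)+o(n).
\]

\emph{Return to the actual law}: Let $\mathcal V$ be $\bZ^t$ in case (A). In case (B) let it be the indices up to step $t$, of which $\bZ^t$ is a noisy function. The leakage is at most
\[
H(\mathcal V\mid\bE^t,\Omega)-H(\mathcal V\mid\bY_t,\bE^t,\Omega).
\]
Since $\mathcal V$ takes $2^{O(n)}$ values, a change of $o(1)$ in total variation changes each entropy by $o(n)$. To see this, couple the two laws and condition on whether they agree.

The distortion under the ideal law is $d_t(T)$, and a bounded distortion transfers directly. For squared error, first clip the reconstruction to a large ball, at arbitrarily small cost. The block distortions are then uniformly integrable under both laws, so they transfer too.

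\emph{Removing $\Omega$}: Run many independent copies of the code side by side, each with its own $\Omega$. Distortions and leakages add over the copies. By the law of large numbers, some realization brings all $2k$ averages arbitrarily close to their means.
\end{proof}

The last lemma turns constraints on time averages into constraints at each step.

\begin{lemma}\label{lem:repeat}
Let the source be admissible and let $T$ have length $m$. Let $\Theta$ be uniform on $\{0,\ldots,m-1\}$. Define $\tilde T$ to be constant for $t_1+\Theta$ steps and then to run $T$ afresh on consecutive epochs of length $m$. Include $\Theta$ in $\tilde T_1$. Then:
\begin{enumerate}
\item[(i)] $R_t(\tilde T)\le\frac1m\sum_jR_j(T)$ for all $t$, and $d_t(\tilde T)=\frac1m\sum_jd_j(T)$ for $t\ge t_1+m$.
\item[(ii)] $Q_t(\tilde T)=0$ for $t\le t_1$, and for $t>t_1$,
\[
Q_t(\tilde T)\le\frac{t-t_1}{m}\big(Q_m(T)+2I_1\big)+\sum_jR_j(T)+2I_1.
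\]
\item[(iii)] If $E$, $F$ and the last $g$ outputs of $T$ are constant, then for all $t$,
\[
Q_t(\tilde T)\le\frac1m\sum_jQ_j(T)+I(X_1;X_{g+2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All the quantities are averages over $\Theta$. Fix $\Theta$, and let $t=b+j$ lie in an epoch that starts at $b+1$. Write $\check T=\tilde T_{b+1}^t$, $\check E=E_{b+1}^t$, $\check Y=(X_t,F_{b+1}^t)$ and $G=(\tilde T^b,E^b)$.

Moving $G$ out of the conditioning bounds the rate by $I(X^t,G;\check T_j|\check T^{j-1},\check E)=R_j(T)$. Different values of $\Theta$ give different $j$, which proves (i).

By the Markov property,
\begin{equation}\label{eq:oldnew}
I(X^b,\tilde T^b;X_{b+1}^t,\check T)\le I_1.
\end{equation}
For $i\le j$, the term $I(\tilde T^{b+i-1};E_{b+i}|E^{b+i-1})$ is at most
\[
I(\check T^{i-1};\check E_i\mid\check E^{i-1})+I(G;\check E_i\mid\check T^{i-1},\check E^{i-1}).
\]
The second terms sum to at most $I(G;\check T,\check E)\le I_1$. Moreover,
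\begin{align*}
I(\tilde T^t;Y_t\mid E^t)&=I(\tilde T^b;F^b,\check Y\mid E^b,\check E)+I(\check T;F^b,\check Y\mid G,\check E)\\
&\le I(\tilde T^b;Y_b\mid E^b)+I(\check T;\check Y\mid\check E)+I_1,
\end{align*}
where the first term uses the Markov property and the second uses \eqref{eq:oldnew}. Thus
\[
Q_t(\tilde T)\le Q_b(\tilde T)+Q_j(T)+2I_1.
\]
Iterate this, and bound the last epoch by \eqref{eq:identity}, to get (ii).

In (iii), $\tilde T^b$ is generated from $X^{b-g}$ alone. So
\[
I(\tilde T^t;X_t)\le I(\check T;X_t)+I(\tilde T^b;X_t,\check T)\le Q_j(T)+I(X_{b-g};X_{b+1}).\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:outer}}\label{prf:outer}
Fix $p^\circ\in\cP$, $\delta\in(0,1)$ and $0<\epsilon<\min\{\delta,\delta\sigma(p^\circ)\}$. For each $k$, take a code that achieves $(\bar d,0)$ within $\epsilon$, with average input law $p_k$. By the Markov property,
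\[
I(\bZ^{s-1};\bE_s\mid\bE^{s-1})\le I(\bZ^{s-1};\bX_{s-1}\mid\bE^{s-1})\le n\epsilon.
\]
Hence
\begin{equation}\label{eq:QZ}
Q_k(\bZ)\le nk\epsilon.
\end{equation}
Lemmas \ref{lem:single} and \ref{lem:channel} now give a test channel of length $k$ with
\[
\sum_tR_t(T)\le k\,a(p_k),\qquad Q_k(T)\le k\big(\sigma(p_k)+\epsilon\big)+\kappa_0.
\]
With the constant reconstruction before $t_0$, its average distortion is at most $\bar d+\epsilon+t_0d_0/k$.

Pass to a subsequence on which $p_k\to p$, and put $p'=(1-\delta)p+\delta p^\circ$. By concavity,
\[
a(p')\ge(1-\delta)a(p)+\delta a(p^\circ),\qquad\sigma(p')\ge(1-\delta)\sigma(p)+\delta\sigma(p^\circ),
\]
so $p'\in\cP$. For large $k$ in the subsequence, $T$ thinned by $\delta$ meets the constraints of \eqref{eq:D} at $(a(p'),\sigma(p'))$. Therefore $D(a(p'),\sigma(p'))\le\bar d+\delta+\delta d_0$. Let $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:inner}}\label{prf:inner}
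Write $a=a(p)$ and $\sigma=\sigma(p)$, and fix $\delta\in(0,1)$. Choose $m\ge2I_1/(\delta\sigma)$ and a test channel of length $m$ that is feasible in \eqref{eq:D}, with average distortion at most $D(a,\sigma)+\delta$. Thin it by $\delta$ and apply Lemma \ref{lem:repeat}. Then $R_t(\tilde T)\le(1-\delta)a<a$. The demand is zero for $t\le t_1$, and afterwards
\[
Q_t(\tilde T)\le\sigma(t-t_1)+ma+2I_1.
\]
Choose $t_1$ with $\sigma t_1>ma+2I_1$. Condition (A) of Lemma \ref{lem:code} then holds for every $k$. From time $t_0=t_1+m$ on, the distortion of $\tilde T$ is at most $D(a,\sigma)+\delta+\delta d_0$. Let $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{prf:gauss}
For $\mathsf M\succeq0$, the map $P\mapsto(P^{-1}+\mathsf M)^{-1}$ is monotone and concave. Indeed, it is the least error covariance over linear estimators, and each of those covariances is monotone and affine in $P$. Hence $\Phi$ and $w$ are monotone and concave, and
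\[
\rho(P)=\tfrac12\log\det\Sigma-\tfrac12\log\det\big(P^{-1}+\sA^\top\Sigma^{-1}\sA\big)^{-1}-w(P)
\]
is convex. In the scalar case $\rho$ is strictly decreasing. With $\Delta:=\Pi2^{-2L}$, the conditions in (b) read $\rho(\bar d)\le rC$ and $w(\Delta)-w(\bar d)\le\kappa$.

\emph{Converse of (a)}: Take a code and put $\cG_t=(B^t,\bE^t)$ and $h_t=h(\bxi_t|\cG_t)$. The entropy $h_t$ is finite because $B^t$ is finite-valued. Let $P_t$ be the covariance of the error of $\Ex[\bxi_t|\cG_t]$, averaged over the components. We have $P_1\preceq\Pi$, and a linear Kalman update shows that $P_{t+1}\preceq\Phi(P_t)$. So $0\prec P_t\preceq\Pi$.

Gaussian laws maximize entropy for a given covariance. Therefore
\begin{equation}\label{eq:sensor}
I(\bxi_{t+1};\bE_{t+1}\mid\cG_t)=h(\bE_{t+1}\mid\cG_t)-h(\mathbf N_{t+1})\le n\,w(P_t).
\end{equation}
Since $h(\bE_{t+1}|\bE^t)-h(\mathbf N_{t+1})=n\,w(\Pi)$, we get
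\begin{equation}\label{eq:gaussQ}
Q_k(B)\ge n\sum_{t<k}\big[w(\Pi)-w(P_t)\big].
\end{equation}
A linear correction using $\bxi_{t+1}$ estimates $\bxi_t$ with average error covariance $(P_t^{-1}+\sA^\top\Sigma^{-1}\sA)^{-1}$. Hence
\[
h(\bxi_{t+1}\mid\cG_t)=h_t+h(\mathbf W_{t+1})-h(\bxi_t\mid\bxi_{t+1},\cG_t)\ge h_t+n\big[\rho(P_t)+w(P_t)\big].
\]
With \eqref{eq:sensor}, this gives
\[
R_{t+1}(B)\ge h(\bxi_{t+1}\mid\cG_t,\bE_{t+1})-h_{t+1}\ge n\rho(P_t)+h_t-h_{t+1}.
\]
Also $R_1(B)=h(\bxi_1|\bE_1)-h_1$, and $h_k\le h(\bxi_k|\bE^k)=h(\bxi_1|\bE_1)$. Summing over $t$,
\begin{equation}\label{eq:gaussR}
\sum_{t\le k}R_t(B)\ge n\sum_{t<k}\rho(P_t).
\end{equation}

Let $\bar P$ be the average of $P_1,\ldots,P_{k-1}$. Then $\bar P\preceq\Phi(\bar P)+\Pi/(k-1)$ and $\operatorname{tr}\bar P\le\bar d+\epsilon+t_0\operatorname{tr}\Pi/(k-1)$. Combine \eqref{eq:gaussQ} and \eqref{eq:gaussR} with Jensen's inequality, Lemma \ref{lem:channel} and \eqref{eq:QZ}. Take limit points of $(\bar P,p)$ as $k\to\infty$ and then as $\epsilon\to0$. The limit $P$ is nonsingular because $\rho(\bar P)$ stays bounded. It satisfies the stated conditions.

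\emph{Converse of (b)}: The rate argument did not use the leakage constraint. It gives a limit $P\le\bar d$ with $\rho(P)\le rC$, so $\rho(\bar d)\le rC$.

The leakage constraint says that $h(\bxi_t|\bZ^t,\bE^t)\ge\frac n2\log(2\pi e\Delta2^{-2\epsilon})$. The vector $\bE_{t+1}$ is $\sH\sA\bxi_t$ plus independent Gaussian noise. The conditional entropy power inequality \cite[Ch.~2]{ElGamal11} gives
\[
h(\bE_{t+1}\mid\bZ^t,\bE^t)-h(\mathbf N_{t+1})\ge n\,w(\Delta2^{-2\epsilon}).
\]
With \eqref{eq:sensor},
\[
Q_k(B)-Q_k(\bZ)\ge n\sum_{t<k}\big[w(\Delta2^{-2\epsilon})-w(P_t)\big]-n(L+\epsilon).
\]
By Lemma \ref{lem:channel}, the left side is at most $n(\kappa_0+\kappa k)$. In the limit, $w(\Delta)-w(\bar d)\le w(\Delta)-w(P)\le\kappa$.

\emph{Achievability of (a)}: Iterating $P\preceq\Phi(P)$ gives $P\preceq\Pi$. Replace $P$ by $(1-\delta)P+\delta\Pi$ and $p$ by $(1-\delta)p+\delta p^\circ$, with $p^\circ\in\cP$. This keeps $P\preceq\Phi(P)$, makes the rate and secrecy inequalities strict, and changes the distortion by $O(\delta)$.

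Let $P_t=\Pi$ for $0\le t\le t_1$. Let $P_t$ then move linearly to $P$ in $m$ steps and stay there. By concavity, $P_t\preceq P_{t-1}\preceq\Phi(P_{t-1})$.

Define $T$ recursively. The innovation $\nu_t=\xi_t-\Ex[\xi_t|T^{t-1},E^t]$ has covariance $\Phi(P_{t-1})$ and is independent of $(T^{t-1},E^t)$. Draw $T_t$ from $\nu_t$ so that $T_t$ and $\nu_t-T_t$ are independent centered Gaussians, with covariances $\Phi(P_{t-1})-P_t$ and $P_t$. Then $\mathrm{Cov}(\xi_t|T^t,E^t)=P_t$, and
\begin{align*}
R_t(T)&=\tfrac12\log\frac{\det\Phi(P_{t-1})}{\det P_t}\le\rho(P)+O(1/m),\\
Q_t(T)&=\sum_{s=1}^{t-1}\big[w(\Pi)-w(P_s)\big]+\tfrac12\log\frac{\det\Pi}{\det P_t}.
\end{align*}
The first bound uses the convexity of $\rho$ and $\rho(\Pi)=0\le\rho(P)$. Choose $m$ large and then $t_1$ large. Condition (A) of Lemma \ref{lem:code} then holds for every $k$.

\emph{Achievability of (b)}: Use the same test channel with $P<\Pi$ slightly above $\bar d$. For large $m$, all $R_t(T)$ are below $rC$.

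If $\Delta\le\bar d$, take $S_t=T_t$. Then $Q_{u,t}=0$ and $I(Y_t;S^t|E^t)=\frac12\log(\Pi/P_t)\le L$, so Lemma \ref{lem:code} applies.

Otherwise take $\bar d<P<\Delta$, so that $w(\Delta)-w(P)<\kappa$. The idea is to publish part of each innovation. This uses no key, because the innovation is independent of what the decoder already knows.

Detectability and $|\sA|\le1$ give $\Phi'(x)=\sA^2/(1+\sH^2x^+)^2<1$. So $\Phi(x)-x$ is strictly decreasing, and
\[
0\le\eta:=\Phi(\Delta)-\Delta<\Phi(P)-P.
\]
For $t>t_1+m$, use fresh randomness to split $T_t$ as $S_t+T'_t$, with independent Gaussian parts of variances $\eta$ and $\Phi(P)-P-\eta$. For earlier $t$, set $S_t=0$ and $T'_t=T_t$. Replacing $T_t$ by the pair changes neither the rates nor the distortions. For $t>t_1$, the variance of $T'_t$ is at least some $v>0$ that does not depend on $t_1$.

Let $\Delta_t=\mathrm{Var}(\xi_t|S^t,E^t)$. It equals $\Pi$ up to time $t_1+m$. Afterwards $\Delta_t=\Phi(\Delta_{t-1})-\eta$, because $S_t$ is independent of $(S^{t-1},E^t)$ and has covariance $\eta$ with $\xi_t$. Thus $\Delta_t$ decreases to $\Delta$. It follows that $I(Y_t;S^t|E^t)=\frac12\log(\Pi/\Delta_t)\le L$ and
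\[
I(T^s;E_{s+1}\mid E^s,S^s)=w(\Delta_s)-w(P_s)\longrightarrow w(\Delta)-w(P)<\kappa.
\]

It remains to bound the last term of $Q_{u,t}$ for $u>t_1$. For $t=u$ it is at most $\frac12\log(\Pi/P)$. For $t>u$, let $\hat\xi_u=\Ex[\xi_u|T^u,E^u]$. Given $(T^{u+1},E^{u+1})$, the law of $\xi_{u+1}$ and all later variables depends only on $\hat\xi_{u+1}$. So the term is at most
\[
I(T^u;E_{u+1},S_{u+1},\hat\xi_{u+1}\mid E^u,S^u).
\]
By the Kalman update, this triple is a function of
\[
S_{u+1},\qquad \sH\sA\hat\xi_u+\zeta,\qquad \lambda\hat\xi_u+T'_{u+1}.
\]
Here $|\lambda|\le1$ and $\mathrm{Var}\,\zeta\ge1$, and the Gaussians $S_{u+1},\zeta,T'_{u+1}$ are independent of each other and of $(T^u,E^u)$. Since $\mathrm{Var}(\hat\xi_u|E^u,S^u)\le\Pi$, the term is at most $\frac12\log\big(1+\Pi(\sH^2+1/v)\big)$.

Hence $Q_{u,t}=0$ for $u\le t_1$, and $Q_{u,t}\le\kappa(u-t_1)+c$ otherwise, with $c$ independent of $t_1$, $u$ and $t$. Choose $t_1>c/\kappa$ and apply Lemma \ref{lem:code} under condition (B). \qed

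\subsection{Proof of Theorem \ref{thm:fixed}}\label{prf:fixed}
Here $Q_t(T)=I(X_t;T^t)$ and $\sigma\equiv0$. Put $J=\kappa_0+L$.

For the converse, apply Lemma \ref{lem:channel} to the first $t$ steps of a code. With Lemma \ref{lem:single}, this gives a test channel with $Q_t(T)\le J+\epsilon$ for all $t$ and $\sum_tR_t(T)\le krC$. Thin it by $\epsilon/(J+\epsilon)$ and use the constant reconstruction before $t_0$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $D^\circ(rC,J)\le\bar d$.

For achievability, take a nearly optimal test channel of large length $m$. Thin it by $\delta$ and append $g$ constant outputs. Each appended step has $Q_j\le I_1$ and distortion $d_0$. Lemma \ref{lem:repeat} gives $R_t(\tilde T)<rC$ and
\[
Q_t(\tilde T)\le(1-\delta)J+gI_1/m+I(X_1;X_{g+2}).
\]
This is below $J$ if first $g$ and then $m$ is large. The added distortion is at most $(\delta+g/m)d_0$.

Lemma \ref{lem:code} now gives codes with initial key size $J$ and arbitrarily small leakage. Make the key bits beyond the first $\lfloor n\kappa_0\rfloor$ public. There are at most $nL+1$ of them, so conditioning on them adds at most $nL+1$ to each leakage. Remove this public randomness as in the last step of Lemma \ref{lem:code}. \qed

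\subsection{Proof of Theorem \ref{thm:rational}}\label{prf:rational}
\emph{Necessity of rationality}: Let the key take finitely many values. Let $c_t(j)$ be the state decoded from $Z^t$ with key $j$, and let $\mu_t$ be the posterior law of $K$ given $Z^t$. Perfect secrecy says that, almost surely,
\begin{equation}\label{eq:balance}
\mu_t\big(c_t^{-1}(x)\big)=\pi(x)\quad\text{for all }t,x.
\end{equation}
By martingale convergence, $\mu_t$ tends to the posterior $\mu$ given the whole transcript. By the ergodic theorem, the sequence $c_t(K)$ has limiting frequencies $\pi$. Whether $c_t(j)$ has these frequencies is determined by the transcript. So, almost surely, it does for every $j$ with $\mu(j)>0$.

Fix such an outcome and restrict the maps $c_t$ to the support of $\mu$. Let $\mathcal C$ be the finite set of maps that occur infinitely often. By \eqref{eq:balance}, $\mu(c^{-1}(x))=\pi(x)$ for all $c\in\mathcal C$. The linear system
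\[
\sum_j\mu'(j)=1,\qquad \mu'\big(c^{-1}(x)\big)=\mu'\big(\tilde c^{-1}(x)\big)\quad\text{for all }c,\tilde c\in\mathcal C\text{ and all }x
\]
has integer coefficients and the real solution $\mu$. It therefore has a rational solution $\mu'$. For all large $t$, the number $\mu'(c_t^{-1}(x))$ is one fixed rational. Its time average is $\sum_j\mu'(j)\pi(x)=\pi(x)$. So $\pi(x)$ is rational.

\emph{Reduction of sufficiency}: Let $\Gamma$ be the transition matrix. It suffices to find a key law $\mu$ and random maps $c_1,c_2,\ldots$ from keys to states with two properties:
\begin{enumerate}
\item[(i)] $\mu(c_t^{-1}(x))=\pi(x)$ for all $t$ and $x$;
\item[(ii)] for every key $j$, $c_1(j)\sim\pi$, and $c_{t+1}(j)\sim\Gamma(c_t(j),\cdot)$ given $c^t$.
\end{enumerate}
Indeed, take $K\sim\mu$ independent of the maps, and put $X_t=c_t(K)$ and $Z_t=c_t$. By (i), $X_t$ is independent of $Z^t$. By (ii), $X_{t+1}\sim\Gamma(X_t,\cdot)$ given $(K,Z^t)$. So this joint law is produced from the given chain by the encoder that draws $Z_t$ from its conditional law given $(K,Z^{t-1},X_t)$.

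\emph{Rational $\pi$}: Take $N$ equally likely keys, with every $N\pi(x)$ an integer. Let $c_1$ be uniform among the maps that satisfy (i). Given $c_t=c$, the $N\times N$ matrix with entries $\Gamma(c(i),c(j))/(N\pi(c(j)))$ is doubly stochastic. By Birkhoff's theorem it is the mean of a random permutation $\tau$. Put $c_{t+1}=c\circ\tau$. Both properties hold.

\emph{General $\pi$}: For each level $\ell\ge1$, take $N$ keys of probability $2^{-\ell}/N$. Then $H(K)=\log N+2$. Let $n_\ell(x)$ be the number of level-$\ell$ keys currently mapped to $x$.

To make one step, treat each $x$ as follows. Put $e_0=0$. For $\ell=1,2,\ldots$, consider the vector
\[
y_\ell=n_\ell(x)\Gamma(x,\cdot)-2e_{\ell-1}.
\]
Round each entry up or down at random to get an integer vector $q_\ell$ with conditional mean $y_\ell$ and sum $n_\ell(x)$. This is possible because a unit box cut by an integer-sum hyperplane has integer vertices. Put $e_\ell=q_\ell-y_\ell$. Distribute these $n_\ell(x)$ keys over the states uniformly at random, according to the counts $q_\ell$.

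We have $q_\ell=n_\ell(x)\Gamma(x,\cdot)+e_\ell-2e_{\ell-1}$. The errors have mean zero, which gives (ii). The sum $\sum_\ell2^{-\ell}(e_\ell-2e_{\ell-1})$ telescopes to zero. So exactly the mass $\pi(x)\Gamma(x,x')$ moves from $x$ to $x'$, which gives (i). The map $c_1$ is produced in the same way, from one dummy state with transition row $\pi$.

It remains to check that the counts are nonnegative. Entries with $\Gamma(x,x')=0$ stay zero. For the others, it suffices that $n_\ell(x)\Gamma(x,x')\ge2$. The chain is irreducible and aperiodic, so $\Gamma$ contracts some norm on zero-sum row vectors by a factor $\gamma<1$. One step maps $n_\ell-N\pi$ to $(n_\ell-N\pi)\Gamma$ plus a zero-sum vector of norm at most $\beta$, where $\beta$ does not depend on $N$. Hence $\|n_\ell-N\pi\|\le\beta/(1-\gamma)$ at all levels and times, and any large enough $N$ works. \qed

\section{Conclusion}\label{sec:conclusion}
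For admissible Markov sources and ordered wiretap channels with a positive supply of secrecy, we found the least real-time distortion at zero leakage. When only the present is protected, secrecy is consumed at the directed information rate from the decoder's description to the public record. For linear Gaussian systems this gives a convex program. Positive leakage was settled in the settings of Theorems \ref{thm:gauss}(b) and \ref{thm:fixed}.

The converse for unordered channels remains open, as does positive leakage in general, including for unstable scalar systems. Also, if the eavesdropper privately observes $F$, our codes make $I(\bX_t;\bZ^t|\bE^t,\mathbf F^t)/n$ vanish, but our converse does not cover this weaker requirement.

\end{document}
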